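# LIMIT LAWS IN SPACE AND TIME FOR RECURSIVE KERNEL ESTIMATORS OF A MULTIPLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Isogai (1983) proved pointwise asymptotic normality of a recursive kernel regression estimator with gain $a/n$. We find the limit law of its maximal deviation over a cube in $R^p$, both at one sample size and jointly over all sample sizes beyond $N$. The kernel is centered, Lipschitz and compactly supported, the bandwidth is $n^{-r/p}$ with $p/(p+4)<r<1$, and $(1-r)/2<a\le1$. Local smoothness and positivity conditions are imposed on the model. For the studentized estimator, both limits are Gumbel laws whenever some conditional moment of order greater than two is locally bounded. For Isogai's deterministic normalization we give a necessary and sufficient tail condition for each law. Under more than $2/(1-r)$ conditional moments we also treat $0<a\le(1-r)/2$, and show that $a=1-r$ asymptotically minimizes the weighted uniform error.

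## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^p\times R$, with $E|Y|<\infty$. Write $m(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $Y$ given $X=x$, and $f$ for the density of $X$. Following Ahmad and Lin [2] and Devroye and Wagner [7], Isogai [8] studied the recursion

$$
f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac anK_n(x),\qquad
m_n(x)=m_{n-1}(x)+\frac an\,\frac{K_n(x)}{f_n(x)}\,(Y_n-m_{n-1}(x)).\tag{1.1}
$$

Here $0<a\le1$, $K_n(x)=h_n^{-p}K((x-X_n)/h_n)$, $m_0=0$, $f_0$ is a positive constant, and $0/0=0$. Take $h_n=n^{-r/p}$ with $p/(p+4)<r<1$, and $a>(1-r)/2$. Under smoothness and third moment conditions, his main result ([8], Theorems 4.1 and 5.1) says that

$$
T_n(x)=\frac{m_n(x)-m(x)}{s_n(x)},\qquad\text{where}\quad
s_n^2(x)=\frac{a^2}{2a+r-1}\,\frac{\sigma^2(x)\int K^2}{f(x)\,n^{1-r}},\tag{1.2}
$$

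is asymptotically standard normal at a fixed $x$. The variance is least at $a=1-r$.

Amiri [3] proved pointwise normality for a related family under strong mixing. Mokkadem, Pelletier and Slaoui [14] proved it for an averaged Révész estimator with $p=1$. Under an exponential moment, they also bounded the uniform error of that estimator by $O((nh_n)^{-1/2}\log n)$.

For nonrecursive estimators, limit laws for the maximal deviation at one sample size go back to Bickel and Rosenblatt [5], Johnston [10] and Konakov and Piterbarg [11]. Chernozhukov, Chetverikov and Kato [6] give a general Gaussian approximation, in which the number of moments required depends on the bandwidth. Asymptotic statements valid at all large sample sizes were developed for scalar parameters by Robbins and Siegmund [17] and Waudby-Smith et al. [19].

A recursive estimator can be inspected after every observation, so one wants to control its error at all points and all times together. Our purpose is to strengthen Isogai's theorem in this way, for the same range of $a$ and $r$, under conditions (K), (H) and (M) of Section 2.

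* For the studentized estimator we obtain Gumbel laws over a cube $I$, at one time and over all $n\ge N$. Only a conditional moment of some order $q>2$ is needed, whatever $p$ and $r$ are. This gives a confidence band with asymptotically exact coverage simultaneously for all $x\in I$ and $n\ge N$.
* For $T_n$ itself, each law holds on all cubes if and only if an explicit tail condition holds. For $p\ge2$ these conditions do not follow from Isogai's hypotheses.
* When $q>2/(1-r)$, we determine the size of the uniform error for every $a\in(0,1]$. At the endpoint $a=(1-r)/2$ it is governed by a logarithmically correlated Gaussian field.

We know of no earlier limit law for the maximal deviation of (1.1). Nor do we know of a Gumbel law under such moment conditions for the nonrecursive estimator.

REMARK 1.1. We treat the power bandwidths of [8, Theorem 5.1] only. Unlike [8], we require a Lipschitz kernel with compact support and a Hölder continuous variance. We do not require a joint density, and our results on the studentized estimator do not require a third moment.

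Reduction to a Gaussian field is the method of [5], and coupling over the cells of a partition is a familiar device (compare Rio [16]). That studentizing can reduce moment requirements is known from Jing, Shao and Wang [9]. The additional step here is to construct the Gaussian field independently of the outlying observations. It is then unlikely to be extreme where they have any influence.

Section 2 collects the tools. Section 3 gives the strong approximation, Section 4 the limit laws, and Section 5 the comparison of gains.

## 2. Preliminaries and Auxiliary Results

The following conditions are in force throughout.

**(K)** $K$ is a Lipschitz probability density vanishing outside the unit ball, and $\int uK(u)\,du=0$.

**(H)** $h_n=n^{-r/p}$ with $p/(p+4)<r<1$.

**(M)** On an open set $O\subset R^p$, $X$ has a positive, locally Lipschitz density $f$, the function $m$ is twice continuously differentiable, and $\sigma^2$ is positive and locally Hölder continuous. For some $q>2$, $E[|Y|^q\mid X=x]$ is locally bounded on $O$.

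Cubes are closed, with sides parallel to the axes. Fix a cube $I\subset O$ and a cube $I'\subset O$ containing $I$ in its interior. Put

$$
\rho=1-r,\qquad \gamma=r/p,\qquad \alpha=a-\rho,\qquad \kappa=2a-\rho,\qquad R_K=\int K^2 .
$$

Thus $a=(\kappa+\rho)/2$, $\alpha=(\kappa-\rho)/2$ and $-1<\kappa<2$. By (H), $2\gamma>\rho/2$. The letters $c,C,\delta$ denote positive constants that may change from line to line.

Solving (1.1) as in [8, Lemma 2.1] gives $m_n(x)=\sum_{j\le n}W_j(x)Y_j/D_n(x)$, where

$$
W_j(x)=w_jK\Big(\frac{x-X_j}{h_j}\Big),\qquad
w_j=\frac{j^r\,\Gamma(j)}{\Gamma(j+1-a)}=j^\alpha(1+O(1/j)),
$$

and $D_n=c_0+\sum_{j\le n}W_j$ with $c_0=(1-a)f_0/(a\Gamma(2-a))$. Hence

$$
S_n(x):=D_n(x)(m_n(x)-m(x))=\sum_{j\le n}W_j(x)(Y_j-m(x))-c_0m(x).\tag{2.1}
$$

The estimated standard error and the studentized statistic are given by

$$
\hat s_n^2(x)=D_n(x)^{-2}\sum_{j\le n}W_j(x)^2(Y_j-m_n(x))^2,\qquad
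\hat T_n(x)=\frac{m_n(x)-m(x)}{\hat s_n(x)} .
$$

A ratio with zero denominator is set to zero. Expanding the square shows that $\hat s_n$ can be updated recursively. We study

$$
M_n=\sup_{x\in I}|T_n(x)|,\qquad \hat M_n=\sup_{x\in I}|\hat T_n(x)|.
$$

Let $d(y)=(y^\rho\log y)^{1/2}$. The following tail conditions are assumed only where stated.

**(T1)** $nP\{|Y|>d(n),\,X\in J\}\to0$ for every cube $J\subset O$.

**(T2)** $\sum_nP\{|Y|>d(n),\,X\in J\}<\infty$ for every cube $J\subset O$.

Since $d$ is regularly varying with positive index, neither condition changes if $d$ is multiplied by a positive constant or $Y$ is replaced by $Y-m(X)$. Condition (T2) means that

$$
E\big[(Y^2/\log(e+|Y|))^{1/(1-r)};\,X\in J\big]<\infty .
$$

A condition of this form occurs in Lai's theorem on delayed sums [12].

We use five known results.

**(F1)** (Dudley's bound and the Gaussian concentration inequality; see [13].) Let $\xi$ be a continuous centered Gaussian field on $[0,1]^l$. Suppose that $E\xi(y)^2\le v$ and $E(\xi(y)-\xi(y'))^2\le Hv\|y-y'\|$, where $H\ge2$. Then for $z\ge0$,

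$$
P\{\sup|\xi|>\sqrt v\,(C_l\sqrt{\log H}+z)\}\le2e^{-z^2/2}.
$$

**(F2)** (Sakhanenko [18].) Let $l>2$. A finite sum of independent centered variables $e_j$ can be coupled with a centered normal variable $g$ of the same variance so that $E|\sum e_j-g|^l\le C_l\sum E|e_j|^l$. The quantile coupling minimizes the left side, so it satisfies this bound.

**(F3)** (Piterbarg [15], Theorem 7.1, with Pickands constants $H_1=1$ and $H_2=\pi^{-1/2}$.) Let $\xi(\tau,x)$ be a continuous centered Gaussian field of unit variance on a compact box $B\subset R\times R^p$. Suppose that its correlation is less than one at distinct points and equals

$$
1-(1+o(1))\big\{c|\tau-\tau'|+\tfrac12(x-x')^{\top}\Lambda_\tau(x-x')\big\}
$$

uniformly as the points approach each other, with $\Lambda_\tau$ continuous and positive definite. Then, with $\varphi$ the standard normal density,

$$
P\{\sup_B\xi>u\}\sim cu^2\,(2\pi)^{-p/2}u^{p-1}\varphi(u)\int_B(\det\Lambda_\tau)^{1/2}\,d\tau\,dx\qquad(u\to\infty).
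$$

For a field of $x$ alone, the factor $cu^2$ and the integration in $\tau$ are omitted.

**(F4)** (Arratia, Goldstein and Gordon [4].) Let $E_i$ be countably many events with $\lambda=\sum P(E_i)<\infty$. Suppose that $i\in\mathcal N_i$ and that $E_i$ is independent of the family $\{E_j:j\notin\mathcal N_i\}$. Then the probability that no $E_i$ occurs differs from $e^{-\lambda}$ by at most

$$
\sum_i\sum_{j\in\mathcal N_i}P(E_i)P(E_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}P(E_i\cap E_j).
$$

**(F5)** (Acosta [1].) Let $\xi_h$ be continuous centered Gaussian fields on $[0,1]^p$. Suppose that $|E\xi_h(x)\xi_h(y)+\log\max(h,\|x-y\|)|\le C$ for all $x,y$, and that $E(\xi_h(x)-\xi_h(y))^2\le C\|x-y\|/h$ for $\|x-y\|\le h$. Then, as $h\to0$,

$$
\max\xi_h=\sqrt{2p}\,\log\frac1h-\frac{3}{2\sqrt{2p}}\log\log\frac1h+O_P(1).
$$

The letter $t$ will run through the powers of two, with $t<n\le2t$, and $\sum'$ denotes summation over $t<j\le n$. We write $o_*(t^l)$ for a quantity that is $O(t^{l-\delta})$ with probability one (w.p.1), for some nonrandom $\delta>0$. Unless $x$ is said to be fixed, such bounds are uniform in $x\in I$ and in $n$. Events of probability $O(t^{-\delta})$ occur for only finitely many $t$, and we use this without comment.

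Fix $\theta$ with $\rho/q<\theta<\rho/2$, and put

$$
\varepsilon_j=(Y_j-m(X_j))1\{X_j\in I'\},\qquad \bar\varepsilon_j=\varepsilon_j1\{|\varepsilon_j|\le j^\theta\}.
$$

Call $j$ an *outlier* if $|\varepsilon_j|>j^\theta$. By (M),

$$
E\big[|\varepsilon_j|^i\,1\{j\text{ is an outlier}\}\mid X_j\big]\le Cj^{-(q-i)\theta},\qquad i=0,1,2.\tag{2.2}
$$

LEMMA 2.1. *For every $0<a\le1$,*

$$
{\sum}'W_j(x)=f(x)\frac{n^a-t^a}{a}+o_*(t^a),\tag{2.3}
$$

$$
{\sum}'W_j(x)(m(X_j)-m(x))=o_*(t^{\kappa/2}),\tag{2.4}
$$

$$
{\sum}'W_j(x)^2\bar\varepsilon_j^{\,2}=R_Kf(x)\sigma^2(x)\int_t^ns^{\kappa-1}ds+o_*(t^\kappa).\tag{2.5}
$$

*Consequently, w.p.1 and uniformly on $I$,*

$$
D_n(x)=a^{-1}f(x)n^a(1+o_*(1)),\qquad {\sum}'W_j(x)^2=O(t^\kappa).\tag{2.6}
$$

PROOF. For large $t$ only observations with $X_j\in I'$ contribute. The summands have Lipschitz constants $O(t^3)$ in $x$, so it suffices to consider a grid of mesh $t^{-6}$.

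Suppose that the summands are $O(B)$ and their variances have sum $O(v)$. Bernstein's inequality and a union bound over $n$ and the grid bound the centered sums by $C(\sqrt{v\log t}+B\log t)$, outside an event of probability $O(1/t)$. In the three cases we may take $(B,v)$ equal to

$$
(t^\alpha,\ t^\kappa),\qquad (t^\alpha h_t,\ t^\kappa h_t^2),\qquad (t^{\kappa-\rho+2\theta},\ t^{2\kappa-\rho+2\theta}).
$$

These deviations are within the stated errors.

By (K), (M) and (2.2), the means of the summands are respectively

$$
j^{a-1}f(x)(1+O(j^{-\delta})),\qquad O(j^{a-1}h_j^2),\qquad j^{\kappa-1}R_Kf(x)\sigma^2(x)(1+O(j^{-\delta})).
$$

Since $a-2\gamma<\kappa/2$, this proves (2.3)–(2.5). For (2.6), sum (2.3) over the blocks, and use $W_j\le Ct^\alpha$ and $a+\alpha=\kappa$. ∎

## 3. Strong uniform approximation

Put $\omega_x(s,u)=s^\alpha K(s^\gamma(x-u))$. For a Gaussian white noise $\mathcal W$ on $(0,\infty)\times R^p$, let

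$$
G_{t,n}(x)=\int_t^n\!\!\int\omega_x(s,u)\,\mathcal W(ds,du).
$$

We use the same notation for other limits of integration, and always take continuous versions. With $k(v)=R_K^{-1}\int K(u)K(u+v)\,du$,

$$
EG_{t,n}(x)G_{t,n}(y)=R_K\int_t^ns^{\kappa-1}k(s^\gamma(x-y))\,ds.\tag{3.1}
$$

By (F1), $G_{t,n}(x)=O(t^{\kappa/2}\sqrt{\log t})$ uniformly, w.p.1.

Let $\mathcal G$ be the $\sigma$-field generated by all $X_j$ and all $\varepsilon_j-\bar\varepsilon_j$. It records the design and the outliers.

LEMMA 3.1. *Let $0<a\le1$. On an enlarged probability space there is a white noise $\mathcal W$, independent of $\mathcal G$, such that*

$$
S_n(x)-S_t(x)=\sigma(x)\sqrt{f(x)}\,G_{t,n}(x)+{\sum}'W_j(x)(\varepsilon_j-\bar\varepsilon_j)+o_*(t^{\kappa/2}).
$$

PROOF. Let $e_j=\bar\varepsilon_j-E[\bar\varepsilon_j\mid\mathcal G]$. Given $\mathcal G$, these variables are independent, centered and bounded by $2j^\theta$. They vanish if $j$ is an outlier or $X_j\notin I'$. Otherwise (2.2) gives

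$$
E[\bar\varepsilon_j\mid\mathcal G]=O(j^{-(q-1)\theta}),\qquad E[e_j^2\mid\mathcal G]=\sigma^2(X_j)+O(j^{-(q-2)\theta}).
$$

We have $(q-1)\theta>\rho-\theta>\rho/2$. By (2.3) and (2.4), it therefore suffices to approximate $\sum'W_j(x)e_j$.

*Construction.* Choose $\eta>0$ with $(p+2)\eta<\rho/2-\theta$. Divide $(t,2t]$ into equal intervals of integer length of order $t^{1-\eta}$. Divide $I'$ into equal cubes with side of order $h_tt^{-\eta}$. The products $Q$ of an interval and a cube are called cells. They have volume $|Q|\asymp t^{\rho-(p+1)\eta}$, and there are $O(t)$ of them. Put

$$
A_Q=\sum_{(j,X_j)\in Q}e_j,\qquad \sigma_Q^2=E[A_Q^2\mid\mathcal G].
$$

Both $\sigma_Q^2$ and the number of points $(j,X_j)$ in $Q$ are sums of independent bounded nonnegative variables. By Bernstein's inequality, outside a $\mathcal G$-event of probability $O(1/t)$, every cell contains at most $C|Q|$ points and satisfies

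$$
\sigma_Q^2=f(u_Q)\sigma^2(u_Q)\,|Q|\,(1+O(t^{-\delta})),\tag{3.2}
$$

where $u_Q$ is its spatial center.

Given $\mathcal G$, couple each $A_Q$ with a standard normal variable $g_Q$ by the quantile coupling, using independent randomizations. The $g_Q$, over all cells of all blocks, are conditionally independent standard normal variables. Hence they are independent of $\mathcal G$. By (F2) with $l=3/\eta$ and Markov's inequality,

$$
P\{\max_Q|A_Q-\sigma_Qg_Q|>t^{\theta+\eta}\}=O(1/t).\tag{3.3}
$$

Take a white noise $\mathcal W'$ independent of everything so far. For $\psi\in L^2$ with cell averages $\psi_Q$, set

$$
\mathcal W(\psi)=\mathcal W'(\psi)+\sum_Q\psi_Q\big(|Q|^{1/2}g_Q-\mathcal W'(Q)\big).
$$

Then $\mathcal W$ is a white noise independent of $\mathcal G$, and $\mathcal W(Q)=|Q|^{1/2}g_Q$.

*Errors.* Fix $n$ and a point $x$ of the grid of mesh $t^{-6}$. On each cell whose time interval lies in $(t,n]$, let $\bar\omega$ equal the value of $\omega_x$ at the center of the cell. Let $\bar\omega=0$ elsewhere, and write $\bar\omega_Q$ for its value on $Q$.

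The difference $\omega_x1_{(t,n]}-\bar\omega$ vanishes for $\|u-x\|>2h_t$. It is $O(t^{\alpha-\eta})$ except on at most one time interval, where it is $O(t^\alpha)$. Its squared $L^2$ norm is thus $O(t^{\kappa-\eta})$. We make four replacements.

1. Replace $\sum'W_j(x)e_j$ by $\sum_Q\bar\omega_QA_Q$. Given $\mathcal G$, the difference is a sum of independent centered terms of size $O(t^{\alpha+\theta})$. By the bound on the cell counts, its conditional variance is $O(t^{\kappa-\eta})$.
2. Replace $A_Q$ by $\sigma_Qg_Q$. Only $O(t^{(p+1)\eta})$ cells contribute, so by (3.3) the error is $O(t^{\alpha+\theta+(p+2)\eta})$.
3. Replace $\sigma_Q$ by $\sigma(x)\sqrt{f(x)|Q|}$. By (3.2) and Hölder continuity, the error is conditionally centered normal with variance $O(t^{\kappa-\delta})$. The sum is now $\sigma(x)\sqrt{f(x)}\,\mathcal W(\bar\omega)$.
4. Replace $\mathcal W(\bar\omega)$ by $G_{t,n}(x)$. The error is centered normal with variance $O(t^{\kappa-\eta})$.

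Bernstein's inequality, the normal tail bound and a union bound show that all four errors are $o_*(t^{\kappa/2})$, uniformly over $n$ and the grid.

Within a grid cube, $\sum'W_j(x)e_j$ varies by $O(t^{-2})$. The increments of $G_{t,n}$ there have variance $O(t^{\kappa+2\gamma-12})$, so they are $o_*(t^{\kappa/2})$ by (F1). Since $\sigma\sqrt f$ is Hölder continuous, the approximation extends to all of $I$. ∎

For the rest of this section and in Section 4, assume $a>(1-r)/2$, that is, $\kappa>0$. Define

$$
Z(\tau,x)=(\kappa/R_K)^{1/2}e^{-\kappa\tau/2}G_{0,e^\tau}(x).
$$

This field has unit variance and correlation

$$
e^{-\kappa|\tau-\tau'|/2}\,\bar k\big(e^{\gamma\min(\tau,\tau')}(x-x')\big),\qquad
\bar k(v)=\kappa\int_0^1y^{\kappa-1}k(y^\gamma v)\,dy.\tag{3.4}
$$

In particular, for all $\tau_0$ and $x_0$,

$$
Z(\tau_0+\tau,\ x_0+e^{-\gamma\tau_0}x)\quad\text{has the same law as the field }Z(\tau,x).\tag{3.5}
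$$

Let $J_t$ be the set of outliers $j$ with $t^{\kappa/8}<j\le2t$. Divide $I$ into $O(t^r)$ cubes $\Delta$ of diameter at most $h_{2t}$, with centers $x_\Delta$. Put

$$
\nu_\Delta=\#\{j\in J_t:\|X_j-x_\Delta\|\le2h_j\}.
$$

Call $\Delta$ *contaminated* if $\nu_\Delta\ge1$. For $x\in\Delta$, at most $\nu_\Delta$ indices $j\in J_t$ have $W_j(x)\ne0$.

LEMMA 3.2. *There are constants $\nu_0$ and $0<r_1<r$ such that, w.p.1 for all large $t$:*

(i) *$\nu_\Delta\le\nu_0$ for every $\Delta$;*

(ii) *$|Z|\le2\sqrt{\log t}$ on $[\log t,\log2t]\times I$;*

(iii) *$|Z|\le\sqrt{2r_1\log t}$ on $[\log t,\log2t]\times\Delta$ for every contaminated $\Delta$.*

*Moreover, each fixed $x\in I$ lies in a contaminated cube for only finitely many $t$, w.p.1.*

PROOF. Put $\beta=\kappa(q\theta-\rho)/8>0$. By (2.2),

$$
E\nu_\Delta\le C\sum_{j>t^{\kappa/8}}j^{-r-q\theta}\le Ct^{-\beta}.
$$

This proves the last assertion. As $\nu_\Delta$ is a sum of independent indicators, $P\{\nu_\Delta\ge l\}\le(E\nu_\Delta)^l$. A large $l$ gives (i).

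By (3.5) and (F1), for fixed $y>0$,

$$
P\Big\{\sup_{[\log t,\log2t]\times\Delta}|Z|>\sqrt{2y\log t}\Big\}\le t^{-y+o(1)}.
$$

Taking $y=2$ gives (ii). Contamination is $\mathcal G$-measurable, and $Z$ is independent of $\mathcal G$. So (iii) fails with probability at most $t^{r-\beta-r_1+o(1)}$, and any positive $r_1\in(r-\beta,r)$ will do. ∎

THEOREM 3.1. *Assume* (K), (H), (M) *and $(1-r)/2<a\le1$. Put $M_n^*=\sup_{x\in I}|Z(\log n,x)|$. There is $r_0\in(0,r)$ such that, with $\ell_n=\sqrt{2r_0\log n}$, the following hold.*

(i) *For each fixed $x\in I$, both $T_n(x)$ and $\hat T_n(x)$ equal $Z(\log n,x)+o_*(1)$.*

(ii) *$\max(\hat M_n,\ell_n)-\max(M_n^*,\ell_n)=o_*(1)$.*

(iii) *Under* (T2), *assertion* (ii) *also holds for $M_n$. Under* (T1), *for some $\delta>0$,*

$$
P\{|\max(M_n,\ell_n)-\max(M_n^*,\ell_n)|>n^{-\delta}\}\to0 .
$$

PROOF. Take $r_0\in(r_1,r)$, and put

$$
v_n^2=R_Kf\sigma^2n^\kappa/\kappa,\qquad
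L_n=\sum_{j\in J_t,\,j\le n}W_j\varepsilon_j,\qquad
U_n^2=\sum_{j\in J_t,\,j\le n}W_j^2\varepsilon_j^2 .
$$

On uncontaminated cubes $L_n=U_n=0$. By Lemma 3.2(i), $|L_n|\le\sqrt{\nu_0}\,U_n$ everywhere on $I$ for large $t$.

W.p.1, $|\varepsilon_j|\le j$ for all large $j$. Hence $\sum_{j\le t^{\kappa/8}}w_j|\varepsilon_j|=O(t^{3\kappa/8})$, and the outliers preceding $J_t$ are negligible. Summing Lemma 3.1 over the blocks and using (2.6), we obtain

$$
S_n/v_n=Z(\log n,\cdot)+L_n/v_n+o_*(1),\qquad T_n=(S_n/v_n)(1+o_*(1)).\tag{3.6}
$$

Likewise (2.5) gives $\sum_{j\le n}W_j^2\varepsilon_j^2=v_n^2+U_n^2+o_*(t^\kappa)$.

Let $V_n^2=\sum_{j\le n}W_j^2(Y_j-m(x))^2$. For large $j$, $W_j(x)\ne0$ implies $|Y_j-m(x)-\varepsilon_j|\le Ch_j$. The triangle inequality in $\ell^2$ and (2.6) therefore give

$$
V_n=(v_n^2+U_n^2)^{1/2}(1+o_*(1)).
$$

Together with (3.6) and Lemma 3.2(ii), this shows that $|S_n|/V_n=O(\sqrt{\log t})$. Another application of the triangle inequality gives

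$$
|D_n\hat s_n-V_n|\le\frac{|S_n|}{D_n}\Big(\sum_{j\le n}W_j^2\Big)^{1/2}=O(t^{-\rho/2})|S_n|=o_*(1)V_n .
$$

Consequently

$$
\hat T_n=\frac{v_nZ(\log n,\cdot)+L_n}{(v_n^2+U_n^2)^{1/2}}+o_*(1).\tag{3.7}
$$

By (3.6) and (3.7), both statistics equal $Z+o_*(1)$ on uncontaminated cubes. The last assertion of Lemma 3.2 now gives (i). On contaminated cubes, both $|Z|$ and $|\hat T_n|$ are at most $\sqrt{2r_1\log t}+\sqrt{\nu_0}+o(1)$, which is eventually less than $\ell_n$. This proves (ii).

By (3.6), the same argument proves (iii) once we show that

$$
\max_{j\in J_t}w_j|\varepsilon_j|\Big/\big(t^{\kappa/2}\sqrt{\log t}\big)\to0,\tag{3.8}
$$

w.p.1 under (T2) and in probability under (T1). Under (T2), the Borel–Cantelli lemma gives $\varepsilon_j=o(d(j))$, and (3.8) follows.

Under (T1), put $y_j=j(t/j)^{\kappa/\rho}$, so that $y_j^{\rho/2}=t^{\kappa/2}j^{-\alpha}$. Uniformly for $t^{\kappa/8}<j\le2t$ we have $y_j\to\infty$ and $\log y_j\le C\log t$. For $\epsilon>0$, the probability that the ratio in (3.8) exceeds $\epsilon$ is therefore at most

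$$
\sum_{t^{\kappa/8}<j\le2t}P\{|\varepsilon_j|>c\epsilon\,d(y_j)\}
=o(1)\,t^{-\kappa/\rho}\sum_{j\le2t}j^{\kappa/\rho-1}=o(1).\qquad∎
$$

Since $Z(\log n,x)$ is standard normal, part (i) contains the asymptotic normality of (1.2).

## 4. Asymptotic distribution of the maximal deviation

Define

$$
\Lambda=\frac{\kappa}{(\kappa+2\gamma)R_K}\int\nabla K\,\nabla K^{\top},\qquad
A=|I|\,(\det\Lambda)^{1/2}\,r^{(p-1)/2}\,\pi^{-(p+1)/2}.
$$

The matrix $\Lambda$ is positive definite because $K$ is nonzero and has compact support. For $z\in R$ and $b>0$, and for large $\tau$ and $N$, define positive boundaries by

$$
\tfrac12u(\tau)^2=r\tau+\frac{p-1}2\log\tau+\log A+z,\tag{4.1}
$$

$$
\tfrac12u_N(\tau)^2=r\tau+\frac{p+3}2\log\tau+b\log\frac{\tau}{\log N}+\log\frac{\kappa rA}{b}+z\qquad(\tau\ge\log N).\tag{4.2}
$$

The parameter $b$ determines how the probability of error is spread over time. Both right sides equal $r\tau+O(\log\tau)$, uniformly in $N$.

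LEMMA 4.1. *As $N\to\infty$, each of the probabilities*

$$
P\Big\{\sup_{x\in I}|Z(\log N,x)|\le u(\log N)\Big\},\qquad
P\{|Z(\tau,x)|\le u_N(\tau)\text{ for all }\tau\ge\log N,\ x\in I\}
$$

*tends to $\exp(-e^{-z})$.*

PROOF. We have $1-k(v)=(2R_K)^{-1}\int(K(u+v)-K(u))^2du$. Since $K$ is Lipschitz, it follows that $\bar k(v)=1-\frac12v^\top\Lambda v+o(\|v\|^2)$. Also $\bar k\ge0$, and $\sup_{\|v\|\ge\eta}\bar k(v)<1$ for each $\eta>0$. By (3.4), result (F3) applies with $c=\kappa/2$ and $\Lambda_\tau=e^{2\gamma\tau}\Lambda$.

Differences of $Z$ have variance at most two. By (F1), the probability that $Z$ both exceeds $u$ and falls below $-u$ on a fixed box is thus at most $e^{-u^2+O(u)}$. Hence, for a fixed box $B$,

$$
P\{\sup_B|Z|>u\}\sim\kappa(2\pi)^{-p/2}(\det\Lambda)^{1/2}u^{p+1}\varphi(u)\int_Be^{r\tau}d\tau\,dx.\tag{4.3}
$$

We treat the second probability first.

*Separated boxes.* Fix a small $\eta>0$. Put $\tau_i=\log N+i\eta$ and $u_i=u_N(\tau_i)$ for $i\ge0$. Tile the layer $[\tau_i,\tau_{i+1}]\times R^p$ with boxes of spatial side $e^{-\gamma\tau_i}$. The *core* of a box is obtained by shrinking it about its center by the factor $1-\eta$ in every direction.

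Consider the cores $F$ of those boxes that lie over $I$. In layer $i$ there are $|I|e^{r\tau_i}(1+o(1))$ of them. For these, let $E_F=\{\sup_F|Z|>u_i\}$. By (3.5), (4.3) and $u_i^2\sim2r\tau_i$, the sum of $P(E_F)$ over layer $i$ is

$$
(1+O(\eta)+o(1))\,\eta\,\kappa rA\,\tau_i^{(p+1)/2}e^{r\tau_i-u_i^2/2}
=(1+O(\eta)+o(1))\,\eta\,e^{-z}\,b(\log N)^b\tau_i^{-1-b}.
$$

Here $o(1)$ refers to $N\to\infty$ and is uniform in $i$. Summing over the layers gives

$$
\sum_FP(E_F)=e^{-z}+O(\eta)+o(1).\tag{4.4}
$$

The function $u_N$ is increasing. So both $\bigcup E_F$ and the event that $|Z|$ crosses $u_N$ contain the union of the events $\{\sup_F|Z|>u_{i+1}\}$. Both are contained in the union of the events $\{\sup_B|Z|>u_i\}$ over all boxes $B$ meeting $[\log N,\infty)\times I$.

Since $(u_{i+1}^2-u_i^2)/2=r\eta+o(1)$, the two nested events belonging to one box have probabilities with ratio $1+O(\eta)+o(1)$. The boxes meeting the boundary of $I$ form a vanishing fraction of each layer. Thus the crossing probability is $P(\bigcup E_F)+O(\eta)+o(1)$.

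*Localization.* For $F$ in layer $i$, define $Z_F$ as $Z$, but integrate the noise only over $s>e^{\tau_i}\tau_i^{-8/\kappa}$. On $F$, the difference $Z-Z_F$ has variance at most $\tau_i^{-8}$. In the coordinates (3.5) it satisfies (F1) with bounded $H$. Therefore

$$
P\{\sup_F|Z-Z_F|>\tau_i^{-2}\}\le Ce^{-c\tau_i^4}.\tag{4.5}
$$

Let $E_F'=\{\sup_F|Z_F|>u_i\}$. Since $u_i\tau_i^{-2}\to0$, (4.3)–(4.5) give $\sum_FP(E_F\triangle E_F')\to0$.

The event $E_F'$ depends only on the noise at times $e^{\tau_i}\tau_i^{-8/\kappa}<s\le e^{\tau_{i+1}}$ and within spatial distance $\tau_i^{8\gamma/\kappa}e^{-\gamma\tau_i}$ of $F$. Call two cores neighbors if these regions intersect. A core in layer $i$ has at most $\tau_i^C$ neighbors, all in layers $i'$ with $|\tau_{i'}-\tau_i|\le C\log\tau_i$.

*Poisson approximation.* By (3.4), the correlation between points of distinct cores lies in $[0,1-c_\eta]$ for some $c_\eta\in(0,1)$. For distinct neighbors $F,F'$, apply (F1) to $Z(y)\pm Z(y')$ on $F\times F'$, rescaling each core separately. These fields have variance at most $4-2c_\eta$, and both levels $u_i,u_{i'}$ are $(1+o(1))\sqrt{2r\tau_i}$. With (4.5), this gives

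$$
P(E_F'\cap E_{F'}')\le e^{-(r+\delta)\tau_i}
$$

for some $\delta=\delta(\eta)\in(0,r)$. For any neighbors, $P(E_F')P(E_{F'}')=e^{-2r\tau_i+O(\log\tau_i)}$. The error in (F4) is therefore $O(\sum_i\tau_i^Ce^{-\delta\tau_i})=o(1)$. Letting $N\to\infty$ and then $\eta\to0$ in (4.4) proves the second assertion.

For the first, use the single slice $\tau=\log N$, tiled by cubes of side $e^{-\gamma\tau}$, and the spatial form of (F3). Up to a factor $1+O(\eta)+o(1)$, the sum in (4.4) becomes

$$
2|I|e^{r\tau}(2\pi)^{-p/2}(\det\Lambda)^{1/2}u(\tau)^{p-1}\varphi(u(\tau))
\sim A\tau^{(p-1)/2}e^{r\tau-u(\tau)^2/2}=e^{-z}.
$$

The remaining steps are unchanged. ∎

We now come to the main result.

THEOREM 4.1. *Assume* (K), (H), (M) *and $(1-r)/2<a\le1$. For every cube $I\subset O$, every $z\in R$ and every $b>0$,*

$$
\lim_{n\to\infty}P\{\hat M_n\le u(\log n)\}=\exp(-e^{-z}),\tag{4.6}
$$

$$
\lim_{N\to\infty}P\{\hat M_n\le u_N(\log n)\text{ for all }n\ge N\}=\exp(-e^{-z}).\tag{4.7}
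$$

*Furthermore,*

$$
\limsup_{n\to\infty}\frac{\hat M_n^2-2r\log n}{\log\log n}=p+3\qquad\text{w.p.1}.\tag{4.8}
$$

PROOF. For $\log n\le\tau\le\log(n+1)$, the difference $Z(\tau,x)-Z(\log n,x)$ has variance $O(1/n)$. By (F1) it is uniformly $o_*(1)$. Over the same interval $u_N$ changes by $O(1/n)$.

Both boundaries eventually exceed $\ell_n$. Changing $z$ by a fixed nonzero amount moves them by a quantity of order $(\log n)^{-1/2}$, which dominates every $o_*(1)$ error. Hence (4.6) and (4.7) follow from Theorem 3.1(ii), Lemma 4.1 and continuity of the limit in $z$.

The event in (4.7) implies that the upper limit in (4.8) is at most $p+3+2b$. Letting $N\to\infty$, $z\to\infty$ and $b\to0$ gives the upper bound.

The complement of that event implies that, for some $n\ge N$,

$$
\hat M_n^2>2r\log n+(p+3)\log\log n+2\log(\kappa rA/b)+2z .
$$

So this inequality holds infinitely often with probability at least $1-\exp(-e^{-z})$. Letting $z\to-\infty$ gives the lower bound. ∎

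By the proof of Theorem 3.1, w.p.1 $\hat s_n$ is eventually positive on $I$. Thus (4.7) says that the bands

$$
m_n(x)\pm u_N(\log n)\,\hat s_n(x)\tag{4.9}
$$

cover $m(x)$ for all $x\in I$ and all $n\ge N$ with limiting probability $\exp(-e^{-z})$. They involve no unknown quantity.

THEOREM 4.2. *Assume* (K), (H), (M) *and $(1-r)/2<a\le1$, and fix $b>0$.*

(i) *Relation* (4.6) *holds with $M_n$ in place of $\hat M_n$, for all cubes $I\subset O$ and all $z$, if and only if* (T1) *holds.*

(ii) *Relation* (4.7) *holds with $M_n$ in place of $\hat M_n$, for all cubes $I\subset O$ and all $z$, if and only if* (T2) *holds.*

PROOF. Sufficiency follows as in Theorem 4.1, using Theorem 3.1(iii).

For necessity, let $J\subset O$ be a cube, and choose $I$ containing $J$ in its interior. Regard $\xi_j(x)=W_j(x)(Y_j-m(x))$ as an element of $C(I)$ with the supremum norm. We always have $\|\xi_j\|\le Cj^\alpha(|Y_j|+1)$. Evaluating at $x=X_j+h_jv$, where $K(v)>0$, gives for large $j$

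$$
\|\xi_j\|\ge cj^\alpha(|Y_j|-C)\qquad\text{on }\{X_j\in J\}.\tag{4.10}
$$

Suppose that (4.7) holds for $M_n$. As in the preceding proof, $M_n=O(\sqrt{\log n})$ w.p.1. By (2.6), $\|S_n\|=O(n^\alpha d(n))$, and the same bound holds for $\xi_n=S_n-S_{n-1}$. Thus $|Y_n|1\{X_n\in J\}=O(d(n))$ w.p.1. The second Borel–Cantelli lemma gives (T2).

Suppose that (4.6) holds for $M_n$. Then $P\{\|S_n\|>y_n\}\to0$ for $y_n=Cn^\alpha d(n)$ with a suitable $C$. Let $\tilde\xi_j$ and $\tilde S_n$ come from an independent sample. Lévy's inequality for independent symmetric summands [13, Proposition 2.3] gives

$$
P\Big\{\max_{j\le n}\|\xi_j-\tilde\xi_j\|>2y_n\Big\}\le2P\{\|S_n-\tilde S_n\|>2y_n\}\to0 .
$$

By independence, $\sum_{j\le n}P\{\|\xi_j-\tilde\xi_j\|>2y_n\}\to0$. For $n/2<j\le n$ and large $n$, we have $P\{\|\tilde\xi_j\|\le y_n\}\ge1/2$. Hence $\sum_{n/2<j\le n}P\{\|\xi_j\|>3y_n\}\to0$, and (4.10) gives (T1). ∎

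REMARK 4.1. If $p\ge2$, then (H) forces $2/(1-r)>3$. Let $X$ be standard normal. Let $Y$ be independent of $X$, with a Student distribution whose degrees of freedom lie strictly between $3$ and $2/(1-r)$. Then Isogai's theorem and Theorem 4.1 both apply, but (T1) fails. In this example the Gumbel laws hold with the estimated standard error and fail with the true asymptotic one.

## 5. Optimal Choice of $a$

We compare gains through the weighted uniform error

$$
\mathcal E_n(a)=\sup_{x\in I}\Big(\frac{f(x)}{R_K\sigma^2(x)}\Big)^{1/2}|m_n(x)-m(x)|,
$$

whose weight does not depend on $a$. The next theorem includes the gains $a\le(1-r)/2$, which lie outside [8, Theorem 5.1].

THEOREM 5.1. *Assume* (K), (H) *and* (M).

(i) *If $(1-r)/2<a\le1$ and* (T1) *holds, then*

$$
\Big(\frac{n^{1-r}}{\log n}\Big)^{1/2}\mathcal E_n(a)\to a\Big(\frac{2r}{2a+r-1}\Big)^{1/2}\qquad\text{in probability}.
$$

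(ii) *If $a=(1-r)/2$ and $q>2/(1-r)$, then*

$$
\frac{n^a}{a}\,\mathcal E_n(a)=\sqrt{2r}\,\log n-\frac{3}{2\sqrt{2r}}\log\log n+O_P(1).
$$

(iii) *If $0<a<(1-r)/2$ and $q>2/(1-r)$, then w.p.1 $n^a(m_n-m)$ converges uniformly on $I$, and $n^a\mathcal E_n(a)$ has a finite positive limit.*

PROOF. We have $\mathcal E_n(a)=a\kappa^{-1/2}n^{-\rho/2}M_n$ when $\kappa>0$. So (i) follows from Theorem 4.2(i).

In the other two cases choose $\theta\in(1/q,\rho/2)$. By (2.2) there are only finitely many outliers w.p.1. Since $\kappa\le0$, the errors in Lemma 3.1 are summable over the blocks.

Let $\kappa=0$. Then $S_n=\sigma\sqrt f\,G_{1,n}+O(1)$ uniformly w.p.1. By (2.6),

$$
\frac{n^a}{a}\mathcal E_n(a)=(1+o_*(1))\Big(R_K^{-1/2}\sup_I|G_{1,n}|+O(1)\Big).
$$

By (3.1), the field $(\gamma/R_K)^{1/2}G_{1,n}$ has covariance

$$
\int_0^{\log(1/h_n)}k(e^s(x-y))\,ds=-\log\max(h_n,\|x-y\|)+O(1),
$$

because $k$ is Lipschitz, has compact support and satisfies $k(0)=1$. Its increments have variance at most $C\|x-y\|/h_n$. Rescale $I$ to the unit cube and apply (F5) to this field and to its negative. Since $\log(1/h_n)=\gamma\log n$ and $p\gamma=r$, we obtain (ii).

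Let $\kappa<0$. The bounds $G_{t,n}=O(t^{\kappa/2}\sqrt{\log t})$ are now summable too. Thus $S_n$ converges uniformly to some $S_\infty$, and $n^a(m_n-m)\to aS_\infty/f$ by (2.6).

It remains to show that $S_\infty\not\equiv0$ w.p.1. Fix $x\in I$. By (M) and Hölder's inequality, $P\{Y\ne m(x)\mid X=u\}\ge c$ on $I'$. So the $j$th summand in (2.1) is nonzero with probability of exact order $j^{-r}$. For large $j$ its largest atom therefore has mass at most $1-cj^{-r}$.

By Lévy's theorem on infinite convolutions, a convergent series of independent variables has no atom when the product of the largest atom masses of its terms is zero. That is the case here, since $r<1$. Hence $S_\infty(x)\ne0$ w.p.1. ∎

In (ii) we assert only that the centered error is tight. We do not identify a limit law.

COROLLARY 5.1. *Assume* (K), (H) *and* (M) *with $q>2/(1-r)$. For every $0<a\le1$,*

$$
\frac{\mathcal E_n(1-r)^2}{\mathcal E_n(a)^2}\to\frac{(1-r)\max(2a+r-1,\,0)}{a^2}\qquad\text{in probability}.
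$$

*The limit is less than one unless $a=1-r$. At $a=1$ it equals $1-r^2$.*

PROOF. The moment assumption implies (T1), so the limit follows from the three parts of Theorem 5.1. The inequality follows from $a^2-\rho\kappa=(a-\rho)^2$. ∎

Thus Isogai's pointwise efficiency $1-r^2$ is also the efficiency for the squared uniform error.

The same gain gives the asymptotically narrowest bands among $(1-r)/2<a\le1$, and for this $q>2$ suffices. Indeed, the proof of Theorem 3.1 shows that $\hat s_n(x)/s_n(x)\to1$ w.p.1 at each fixed $x$. The half-width of (4.9) is therefore asymptotic to $s_n(x)\sqrt{2r\log n}$, which is least at $a=1-r$. The band from (4.6) has the same asymptotic half-width, so validity at all sample sizes beyond $N$ costs nothing to first order.

## References

[1] ACOSTA, J.: *Tightness of the recentered maximum of log-correlated Gaussian fields*, Electron. J. Probab., **19** (2014), No. 90.

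[2] AHMAD, I. A. and LIN, P.: *Nonparametric sequential estimation of a multiple regression function*, Bull. Math. Statist., **17** (1976), 63–75.

[3] AMIRI, A.: *Asymptotic normality of recursive estimators under strong mixing conditions*, arXiv:1211.5767.

[4] ARRATIA, R., GOLDSTEIN, L. and GORDON, L.: *Two moments suffice for Poisson approximations: the Chen–Stein method*, Ann. Probab., **17** (1989), 9–25.

[5] BICKEL, P. J. and ROSENBLATT, M.: *On some global measures of the deviations of density function estimates*, Ann. Statist., **1** (1973), 1071–1095.

[6] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: *Gaussian approximation of suprema of empirical processes*, Ann. Statist., **42** (2014), 1564–1597.

[7] DEVROYE, L. P. and WAGNER, T. J.: *On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination*, Z. Wahrsch. Verw. Gebiete, **51** (1980), 15–25.

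[8] ISOGAI, E.: *A class of nonparametric recursive estimators of a multiple regression function*, Bull. Inform. Cybernet., **20**, No. 3–4 (1983), 33–44.

[9] JING, B.-Y., SHAO, Q.-M. and WANG, Q.: *Self-normalized Cramér-type large deviations for independent random variables*, Ann. Probab., **31** (2003), 2167–2215.

[10] JOHNSTON, G. J.: *Probabilities of maximal deviations for nonparametric regression function estimates*, J. Multivariate Anal., **12** (1982), 402–414.

[11] KONAKOV, V. D. and PITERBARG, V. I.: *On the convergence rate of maximal deviation distribution for kernel regression estimates*, J. Multivariate Anal., **15** (1984), 279–294.

[12] LAI, T. L.: *Limit theorems for delayed sums*, Ann. Probab., **2** (1974), 432–440.

[13] LEDOUX, M. and TALAGRAND, M.: *Probability in Banach spaces*, Springer-Verlag, Berlin, (1991).

[14] MOKKADEM, A., PELLETIER, M. and SLAOUI, Y.: *Revisiting Révész's stochastic approximation method for the estimation of a regression function*, ALEA, **6** (2009), 63–114; arXiv:0812.3973.

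[15] PITERBARG, V. I.: *Asymptotic methods in the theory of Gaussian processes and fields*, Amer. Math. Soc., Providence, (1996).

[16] RIO, E.: *Local invariance principles and their application to density estimation*, Probab. Theory Related Fields, **98** (1994), 21–45.

[17] ROBBINS, H. and SIEGMUND, D.: *Boundary crossing probabilities for the Wiener process and sample sums*, Ann. Math. Statist., **41** (1970), 1410–1429.

[18] SAKHANENKO, A. I.: *Estimates in an invariance principle* (in Russian), Trudy Inst. Mat. (Novosibirsk), **5** (1985), 27–44.

[19] WAUDBY-SMITH, I., ARBOUR, D., SINHA, R., KENNEDY, E. H. and RAMDAS, A.: *Time-uniform central limit theory and asymptotic confidence sequences*, Ann. Statist., **52** (2024), 2613–2640.
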